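\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\EB}{\mathrm{EB}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\drl}{\hat\rho_{\mathrm{DRL}}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{A Short Proof that Double Reinforcement Learning\\
Efficiently Breaks the Curse of Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation over an infinite horizon is tractable when the decision
process is Markovian and time-invariant. Kallus and Uehara found the efficiency
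bound for this problem and showed that Double Reinforcement Learning (DRL)
attains it, even from a single trajectory. We give a short proof of both facts
from a telescoping sum and a change of measure. The bound is obtained without
differentiating the $q$-function or computing the tangent space. Attainment is
proved by one argument for independent transitions, several trajectories, and a
single trajectory. In the last case, restarting the trajectory once makes the
training and evaluation folds independent, at the cost of a likelihood ratio
whose law does not depend on the horizon. This replaces the mixing inequalities
and couplings previously used to separate the folds, and it removes the
uniform-mixing assumption of the original result.
\end{abstract}

\section{Introduction}

When trying out a decision policy is costly or unsafe, as in medicine, its value
has to be estimated from records collected under another policy. This task is
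off-policy evaluation (OPE). Reweighting whole trajectories can produce a variance
that is exponential in their length, which is known as the curse of horizon
\citep{liu}. \citet{ku}, henceforth KU, determined how well one can do in a
time-invariant Markov decision process (MDP). Their main result has two halves: a
formula for the efficiency bound (their Theorem~3), and its attainment by the
cross-fitted DRL estimator under three sampling and splitting schemes (their
Theorems~6, 11, and~12).

In this paper we reprove both halves, as Theorems~\ref{thm:eb}--\ref{thm:traj}.
Two steps carry most of the technical weight in existing treatments, and we
replace each by an appeal to absolute continuity.

The first is differentiating the policy value, which depends on the transition
law through infinitely many steps. We work only with the one-step Bellman residual
of the perturbed $q$-function. An exact formula for this residual is used twice,
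first to show that it tends to zero and then to read off its derivative. The link
between the two uses is that a function which is small in probability under the
data is also small in probability along the target trajectory.

The second is cross-fitting within a single trajectory, where the folds are
dependent. The usual approach is to show that distant folds are nearly
independent. Less is needed, because the aim is only to show that a remainder
vanishes in probability. Such a statement survives a change of measure with a
tight likelihood ratio. Redrawing one state makes the folds exactly independent,
and it changes just one factor in the density of the trajectory.

Table~\ref{tab:compare} summarizes the differences. Our proofs use no lemma of KU.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{3cm}p{7.2cm}p{4.6cm}}
\toprule
Step & Earlier arguments (Section~\ref{sec:lit}) & This paper\\
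\midrule
Derivative of the value &
Differentiate a series of path integrals; differentiate the Bellman equation; or
use a von Mises expansion and a bounded Bellman inverse &
One formula for the residual, used twice\\
Dependent folds &
A growing gap, with mixing moment inequalities or a coupling theorem &
One restart, with no mixing used in this step\\
Assumption for one trajectory &
KU: $\varphi_m^{1/2}=O(m^{-2-\zeta})$ for some $\zeta>0$ &
$\sum_m\varrho_m<\infty$, as for several trajectories\\
\bottomrule
\end{tabular}
\caption{What the present proof replaces. The mixing coefficients $\varrho_m$ and
$\varphi_m$ are defined in Appendix~\ref{app:background}.}
\label{tab:compare}
\end{table}

\subsection{Organization}

Sections~\ref{sec:setup} and~\ref{sec:semi} give the definitions, and
Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:eb} treats the
efficiency bound and Section~\ref{sec:est} the estimator.
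Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:background} states the
background facts we cite, and Appendix~\ref{app:proofs} contains the proofs. Three
conditions that are implicit in KU appear explicitly in our statements.
Appendix~\ref{app:examples} shows that none of them can simply be dropped.

\subsection{Problem Setup and Notation}\label{sec:setup}

States, actions, and rewards take values in measurable spaces $\mathcal S$,
$\mathcal A$, and $\mathcal R\subset[0,R_{\max}]$. Densities are taken with respect
to fixed $\sigma$-finite base measures, and $\lambda$ denotes the relevant product
of these. We write $x=(s,a)$ for a state-action pair and $o=(s,a,r,s')$ for a
transition. A target policy $\pi_e(a\mid s)$, an initial density $p_e^{(0)}(s)$,
and a discount factor $\gamma\in[0,1)$ are known.

\begin{definition}[MDP models]\label{def:model}
The model $\cm_3$ consists of the laws $P$ of $o$ with density
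\[
p(o)=p_b(s)\,\pi_b(a\mid s)\,p(r\mid x)\,p(s'\mid x),
\]
where $p_b>0$, and $\pi_b>0$ wherever $\pi_e>0$. In the model $\cm_{3,b}$, the
factors $p_b$ and $\pi_b$ are held at their true values.
\end{definition}

We write $Pf=\int f\dd P$, also when the function $f$ is random, and
$\|f\|_2=(Pf^2)^{1/2}$. The law of $x$ is $P_X$, its density is $p(x)$, and
$\E[\,\cdot\mid x]$ is integration against $p(r\mid x)p(s'\mid x)$.

Let $\E_e$ be expectation over a trajectory $o_t=(s_t,a_t,r_t,s_{t+1})$, $t\geq0$,
that starts from $p_e^{(0)}$ and follows $\pi_e$ in the true MDP. Let $p_e^{(t)}$
be the density of $s_t$. Conditioning on $x_0=x$ means starting the trajectory at
$x$ instead. The estimand and the $q$-function are
\[
\rho=(1-\gamma)\sum_{t\geq0}\gamma^t\E_e[r_t],
\qquad
q(x)=\sum_{t\geq0}\gamma^t\E_e[r_t\mid x_0=x].
\]
Thus $0\leq q\leq M:=R_{\max}/(1-\gamma)$. With $0/0=0$, the density ratios are
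\[
\eta(x)=\frac{\pi_e(a\mid s)}{\pi_b(a\mid s)},\qquad
w(s)=\frac{(1-\gamma)\sum_{t\geq0}\gamma^tp_e^{(t)}(s)}{p_b(s)},\qquad
\mu(x)=w(s)\eta(x).
\]
By these definitions, every bounded $f(o)$ satisfies
\begin{equation}\label{eq:mu}
P[\mu f]=(1-\gamma)\sum_{t\geq0}\gamma^t\E_e[f(o_t)].
\end{equation}
For a function $q'(x)$ with values in $[0,M]$, put
\[
v_{q'}(s)=\int q'(s,a)\pi_e(a\mid s)\dd\lambda(a),
\qquad
\delta_{q'}(o)=r+\gamma v_{q'}(s')-q'(x).
\]
Then $|\delta_{q'}|\leq M$. We abbreviate $v=v_q$ and $\delta=\delta_q$. The
Bellman equation is $\E[\delta\mid x]=0$.

\paragraph{Transition-sampling setting.}
We observe $n$ independent draws $o_1,\dots,o_n$ from $P$. The laws of $s$ and
$s'$ may differ.

\paragraph{Trajectory-sampling setting.}
We observe $N$ independent stationary trajectories of $T$ transitions each,
generated by $\pi_b$ from the invariant density $p_b$. Each of the $n=NT$
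transitions has law $P$. We list them as $o_1,\dots,o_n$, one trajectory after
another and each in time order. Limits are taken as $T\to\infty$.

\subsection{Efficiency Bounds}\label{sec:semi}

A \emph{submodel} with \emph{score} $g\in L^2(P)$ is a path $\eps\mapsto P_\eps$
in the model, with $P_0=P$, such that
\begin{equation}\label{eq:score}
(p_\eps-p)/\eps\to gp\quad\text{in }L^1(\lambda)\text{ as }\eps\to0.
\end{equation}
This includes every path that is differentiable in quadratic mean
(Appendix~\ref{app:background}). If $\mu$ is bounded, we ask nothing more. If $\mu$
is unbounded, we also ask that
\begin{equation}\label{eq:dom}
\int\bigl|p_\eps(r,s'\mid x)-p(r,s'\mid x)\bigr|\dd\lambda(r,s')
\leq|\eps|H(x)
\quad\text{for some $H$ with }P[\mu H]<\infty.
\end{equation}
KU's proof uses integrable envelopes for the derivatives of the reward and
transition densities, and these give \eqref{eq:dom} by the mean value theorem.
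Some restriction of this kind is necessary (Example~\ref{ex:paths}).

Let $\rho_\eps$ be the policy value under $P_\eps$. A \emph{gradient} is a
mean-zero $D\in L^2(P)$ such that $(\rho_\eps-\rho)/\eps\to P[Dg]$ along every
submodel. The \emph{efficient influence function} (EIF) is the unique gradient in
the tangent space, which is the closed linear span of the scores. The
\emph{efficiency bound} $\EB$ is the second moment of the EIF, and is infinite if
there is no gradient. It is the benchmark for the asymptotic mean squared error of
regular estimators \citep[Chapter~25]{vdv}.

\subsection{Summary of Literature}\label{sec:lit}

Earlier derivations of the EIF follow three routes. The first is that of KU, who
compute the tangent space and differentiate a series of path integrals term by
term. The second differentiates the Bellman equation, as \citet{liao} do for
average rewards. That calculation is brief, but it requires a derivative of the
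value function along the submodel. The third uses a von Mises expansion.
\citet{vdl} take this route for a more general class of parameters. They prove
continuity of the influence function along bounded tilts and then extend to other
paths, assuming a dominated transition kernel and a bounded inverse for the Bellman
operator.

Our derivation uses two familiar devices. The telescoping identity below is the
simulation or value-difference lemma \citep{ks,kl}; see \citet{uhj} for its use in
OPE. Placing a gradient in the tangent space by exhibiting a tilt with that score
is standard; see \citet{wei} for an instance in MDPs.

For the estimator, we keep the usual analysis of independent folds, which combines
a product-form bias with Chebyshev's inequality \citep{dml,ku,tang}. The closest
treatment for trajectories is that of \citet{mw}. They work under
$\varrho$-mixing, apply a martingale central limit theorem, and allow unbounded
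$w$, but they take the nuisance estimates from a separate sample. The martingale
structure was already observed by KU. The product argument that we use for the
normal limit is due to \citet{mcleish}.

For dependent folds, KU control conditional means, variances, and biases by mixing
inequalities. \citet{semenova} and \citet{bw} leave a growing gap and couple the
folds to independent copies. \citet{lunde} deletes a growing stretch of data
within the proof. Closest to our argument, \citet{balkus} compare the joint law of
the folds with the product law, using a truncated density ratio and a
mutual-information bound. The truncation inequality we use is the elementary one
behind Le Cam's contiguity \citep[Chapter~6]{vdv}. What we add is that, for a
Markov trajectory cut once, the density ratio has a fixed law, so this inequality
alone suffices. We are not aware of an earlier use of this observation in
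cross-fitting.

\section{Efficiency Bound in Time-Invariant Markov Decision Processes}
\label{sec:eb}

We begin with the identity on which both halves rest. Let $q'$ take values in
$[0,M]$. Along a target trajectory, $v_{q'}(s_{t+1})$ is the conditional mean of
$q'(x_{t+1})$ given the history up to $s_{t+1}$. The following sum therefore
telescopes:
\begin{equation}\label{eq:tel}
\sum_{t\geq0}\gamma^t\E_e[\delta_{q'}(o_t)\mid x_0=x]=q(x)-q'(x).
\end{equation}
Averaging over $x_0$ and using \eqref{eq:mu}, we get
\begin{equation}\label{eq:value}
\rho=(1-\gamma)\E_e[q'(x_0)]+P[\mu\delta_{q'}].
\end{equation}
Taking for $q'$ the $q$-function of a nearby MDP leads to the bound. Taking an
estimate of $q$ leads to the estimator.

\begin{theorem}[Efficiency bound; KU, Theorem 3]\label{thm:eb}
Let
\[
\phi(o)=\mu(x)\delta(o)=w(s)\eta(s,a)\{r+\gamma v(s')-q(s,a)\}.
\]
Then $\EB(\cm_3)=\EB(\cm_{3,b})=P\phi^2$. Whenever this quantity is finite, $\phi$
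is the EIF in both models.
\end{theorem}

The theorem requires no bound on $w$ or $\eta$, and no stationarity.

\begin{remark}[Square-integrable ratios]\label{rem:qmd}
If $P\mu^2<\infty$, then $\phi$ is a gradient along every path that is
differentiable in quadratic mean, whether or not \eqref{eq:dom} holds. This
supplement is proved in Appendix~\ref{app:examples} and is not used elsewhere.
\end{remark}

\section{Efficient Estimation in Markov Decision Processes}\label{sec:est}

As in KU, the behavior policy is now known. Their estimating function is
\[
\psi(o;w',q')=(1-\gamma)\E_e[q'(x_0)]+w'(s)\eta(x)\delta_{q'}(o),
\]
whose first term involves only the known law of $x_0$. The transitions are
partitioned into a fixed number of folds. Each fold $I$ is given estimates
$\hat w_I,\hat q_I$ fitted on another fold, and
\[
\drl=\frac1n\sum_I\sum_{i\in I}\psi(o_i;\hat w_I,\hat q_I).
\]
Any randomness used in splitting or fitting is independent of the data, and we
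count it as part of the training data.

\subsection{Efficiency Under Transition Sampling}

Here the sample is split into two halves, each of which trains the estimates for
the other.

\begin{theorem}[Transition sampling; KU, Theorem 6]\label{thm:iid}
Let $\|\hat w_I-w\|_2\leq\kappa_n^w$ and $\|\hat q_I-q\|_2\leq\kappa_n^q$ for every
fold $I$. Assume that, for some constants $C_w,C_\eta,C_{S'}$,
\begin{itemize}
\item[(2a)] $w\leq C_w$, $\eta\leq C_\eta$, and the density of $s'$ under $P$ is at
most $C_{S'}p_b$;
\item[(2b)] $0\leq\hat w_I\leq C_w$ and $0\leq\hat q_I\leq M$ for every $I$;
\item[(2c)] $\kappa_n^w\vee\kappa_n^q=o_p(1)$;
\item[(2d)] $\kappa_n^w\kappa_n^q=o_p(n^{-1/2})$.
\end{itemize}
Then
\begin{equation}\label{eq:clt}
\sqrt n\,(\drl-\rho)=\frac1{\sqrt n}\sum_{i=1}^n\phi(o_i)+o_p(1)
\ \xrightarrow{d}\ \mathcal N(0,\EB(\cm_3)),
\end{equation}
and $\drl$ is regular and efficient.
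\end{theorem}

These are KU's conditions, with the bound on $\eta$ written out. KU list a bound on
the density ratio in their table of notation and treat $\psi$ as bounded in their
proofs. Without a condition on $\eta$, the conclusion can fail
(Example~\ref{ex:eta}).

\subsection{Efficiency Under Trajectory Sampling}

KU propose two ways to form the folds. When $N\geq2$,
\emph{cross-trajectory-fitting} divides the trajectories into two groups, each of
which trains the estimates for the other. When $N=1$, they use
\emph{cross-time-fitting}. As in their figure and proof, time is divided into four
consecutive quarters, numbered $0$ to $3$, and quarter $j$ uses estimates fitted on
quarter $j+2\bmod4$. We allow this scheme for any bounded $N$.

\begin{theorem}[Trajectory sampling; KU, Theorems 11 and 12]\label{thm:traj}
Assume (2a)--(2d) and $\sum_{m\geq1}\varrho_m<\infty$. Then \eqref{eq:clt} holds
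\begin{itemize}
\item[(i)] for cross-trajectory-fitting, with $N\geq2$ bounded or growing;
\item[(ii)] for cross-time-fitting, with $N=1$ or any bounded $N$.
\end{itemize}
\end{theorem}

By stationarity, the last part of (2a) holds automatically with $C_{S'}=1$. In (i)
the mixing condition is KU's. In (ii) it is weaker than their condition
$\varphi_m^{1/2}=O(m^{-2-\zeta})$, because $\varrho_m\leq2\varphi_m^{1/2}$. Part~(ii)
does not extend to arbitrarily growing $N$, even under their condition
(Example~\ref{ex:N}).

Mixing enters our proof only to bound the variance of a sum of a \emph{fixed}
function. The dependence between folds is handled by the next lemma, which assumes
no mixing. We write $\Pr$ for the true law of the data.

\begin{lemma}[One restart]\label{lem:restart}
In the trajectory-sampling setting, fix a time $c$ and let
$\ell(o)=p(s'\mid x)/p_b(s')$. There is a law $Q$ for the data under which the
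transitions at times $t<c$ are independent of those at times $t>c$, each of these
two groups has its true law, and
\begin{equation}\label{eq:restart}
\Pr(A)\leq K^NQ(A)+N\,P(\ell>K)
\quad\text{for every event $A$ and every }K\geq1.
\end{equation}
\end{lemma}

The probability $P(\ell>K)$ depends on neither $c$ nor $T$, and it tends to zero as
$K\to\infty$ because $\ell$ is finite. So, for bounded $N$, any sequence of events
that is negligible under $Q$ is negligible under $\Pr$.

\begin{remark}[Two folds suffice]
Part~(ii) also holds when time is cut into two adjacent halves, each training the
estimates for the other. Let $c$ be the time in the evaluation half that is next to
the training half. The $N$ bounded summands at time $c$ contribute $O(n^{-1/2})$ to
the term $\bG_I\hat f$ in the proof, and Lemma~\ref{lem:restart} applies to the
rest. Each fit can thus use half of the data instead of a quarter.
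\end{remark}

\begin{remark}[In-sample fitting]
KU also give variants without sample splitting. In those, the step
$\bG_I\hat f=o_p(1)$ is supplied by entropy conditions and a uniform central limit
theorem. Our other steps do not use splitting and apply unchanged, but we offer no
simplification of that empirical-process input.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

We derived the efficiency bound for OPE in a time-invariant MDP, and its attainment
by cross-fitted DRL, from one telescoping identity and the existence of transition
densities. The densities are already part of KU's model. They let us carry
convergence in probability from the data to the target trajectory, and from a
restarted trajectory to the observed one. Lemma~\ref{lem:restart} makes no
reference to the estimand, so it is available for other cross-fitted estimators on
stationary Markov data with transition densities.

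\appendix

\section{Technical Background}\label{app:background}

\paragraph{Mixing coefficients.}
For one stationary trajectory, call $(o_0,\dots,o_t)$ the past and
$(o_{t+m},o_{t+m+1},\dots)$ the future. The coefficient $\varrho_m$ is the supremum
of $|\mathrm{corr}(U,V)|$ over $t$ and over square-integrable functions $U$ of the
past and $V$ of the future. The uniform-mixing coefficient $\varphi_m$ is the
supremum of $|\Pr(B\mid A)-\Pr(B)|$ over $t$, past events $A$ of positive
probability, and future events $B$. They satisfy $\varrho_m\leq2\varphi_m^{1/2}$
\citep{bradley}. We use this only to compare our assumption with KU's.

\paragraph{Regularity.}
A path is differentiable in quadratic mean with score $g$ if
$(\sqrt{p_\eps}-\sqrt p)/\eps\to g\sqrt p/2$ in $L^2(\lambda)$. Multiplying by
$\sqrt{p_\eps}+\sqrt p$, which tends to $2\sqrt p$ in $L^2(\lambda)$, gives
\eqref{eq:score}. An estimator $\hat\rho$ based on independent draws is
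\emph{regular} if $\sqrt n(\hat\rho-\rho_{1/\sqrt n})$ has the same limiting law
under $P_{1/\sqrt n}$ for all such paths. If $\phi$ is the EIF for these paths and
$\sqrt n(\hat\rho-\rho)=n^{-1/2}\sum_i\phi(o_i)+o_p(1)$, then $\hat\rho$ is regular
with limit $\mathcal N(0,P\phi^2)$, that is, \emph{efficient}
\citep[Lemma~25.23]{vdv}. We use this only for the final clause of
Theorem~\ref{thm:iid}.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:eb}]
Take a submodel with score $g$ and $q$-functions $q_\eps$. Put
$\delta_\eps=\delta_{q_\eps}$ and $b_\eps(x)=-\E[\delta_\eps\mid x]$, with the
expectation taken under the true law. Both are bounded by $M$. The Bellman equation
for $P_\eps$ says that $\int\delta_\eps p_\eps\dd\lambda(r,s')=0$, so
\begin{equation}\label{eq:res}
b_\eps(x)\,p(x)=\int\delta_\eps(o)\{p_\eps(o)-p(o)\}\dd\lambda(r,s').
\end{equation}
With $q'=q_\eps$, identities \eqref{eq:tel} and \eqref{eq:value} read
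\begin{equation}\label{eq:diff}
q_\eps(x)-q(x)=\sum_{t\geq0}\gamma^t\E_e[b_\eps(x_t)\mid x_0=x],
\qquad
\rho_\eps-\rho=P[\mu b_\eps].
\end{equation}

\step{Continuity.}
By \eqref{eq:res}, $P|b_\eps|\leq M\int|p_\eps-p|\dd\lambda\to0$. Start the target
trajectory from any law $\nu\ll P_X$ for $x_0$. The law of every later $x_t$ is also
absolutely continuous with respect to $P_X$, since $s_t$ has a density, $p_b>0$,
and $\pi_e\ll\pi_b$. Hence $b_\eps(x_t)\to0$ in probability for each $t$, and
bounded convergence in \eqref{eq:diff} gives $\int|q_\eps-q|\dd\nu\to0$. Take $\nu$
to be the law of $(s,a)$, and then the law of $(s',a')$ with
$a'\sim\pi_e(\cdot\mid s')$. This yields $P|\delta_\eps-\delta|\to0$.

\step{The derivative.}
By this convergence, the bound $|\delta_\eps|\leq M$, and \eqref{eq:score}, we have
$\delta_\eps(p_\eps-p)/\eps\to\delta gp$ in $L^1(\lambda)$. A second use of
\eqref{eq:res} gives $b_\eps/\eps\to\E[\delta g\mid x]$ in $L^1(P)$. Therefore
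\begin{equation}\label{eq:deriv}
\frac{\rho_\eps-\rho}{\eps}=P[\mu b_\eps/\eps]\ \to\ P\bigl[\mu\,\E[\delta g\mid x]\bigr].
\end{equation}
This is immediate for bounded $\mu$. Otherwise it follows by dominated convergence,
because \eqref{eq:dom} gives
\[
|b_\eps(x)|=\Bigl|\int\delta_\eps\{p_\eps(r,s'\mid x)-p(r,s'\mid x)\}
\dd\lambda(r,s')\Bigr|\leq M|\eps|H(x).
\]
The limit in \eqref{eq:deriv} equals $P[\phi g]$ whenever $\phi g$ is integrable.

\step{The bound.}
For $m\geq1$, let $h=\mu\mathbf 1\{\mu\leq m\}$. Keep $p_b$ and $\pi_b$ fixed, and
for small $|\eps|$ set
\begin{align*}
p_\eps(r\mid x)&=p(r\mid x)\bigl(1+\eps h(x)\{r-\E[r\mid x]\}\bigr),\\
p_\eps(s'\mid x)&=p(s'\mid x)\bigl(1+\eps\gamma h(x)\{v(s')-\E[v(s')\mid x]\}\bigr).
\end{align*}
These are densities, and $p_\eps/p=1+\eps h\delta+O(\eps^2)$ uniformly, by the
Bellman equation. The path thus lies in $\cm_{3,b}$, is differentiable in quadratic
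mean, satisfies \eqref{eq:dom} with constant $H$, and has score
$g_m=h\delta=\phi\mathbf 1\{\mu\leq m\}$.

If $P\phi^2<\infty$, then $P\phi=0$ and $\phi$ is a gradient by \eqref{eq:deriv}.
It is also the $L^2$ limit of the scores $g_m$, so it is the EIF in both models.
Conversely, if either model has a gradient $D$, then
$\|g_m\|_2^2=P[\phi g_m]=P[Dg_m]\leq\|D\|_2\|g_m\|_2$. Letting $m\to\infty$ shows
that $P\phi^2<\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
Let $Q$ generate the data as usual, except that in each trajectory $s_{c+1}$ is
drawn afresh from $p_b$. The transitions before time $c$ end at $s_c$, and those
after time $c$ begin at $s_{c+1}$, so the two groups are independent under $Q$.
Each keeps its true law, since $s_{c+1}$ has density $p_b$ under $\Pr$ as well.

The two joint densities differ in one factor per trajectory: $p(s_{c+1}\mid x_c)$
has become $p_b(s_{c+1})$. Hence $\mathrm d\!\Pr/\mathrm dQ$ is the product of
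$\ell$ over the $N$ transitions at time $c$. Under $\Pr$ each of these has law $P$,
so the probability that some factor exceeds $K$ is at most $NP(\ell>K)$. Outside
that event, $\mathrm d\!\Pr/\mathrm dQ\leq K^N$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:iid} and~\ref{thm:traj}]
For a set $I$ of transitions, put $\bG_If=n^{-1/2}\sum_{i\in I}\{f(o_i)-Pf\}$. For
fixed $I$ and fixed $f\in L^2(P)$, summing covariances within trajectories gives
\begin{equation}\label{eq:var}
\E[(\bG_If)^2]\leq C\|f\|_2^2,
\end{equation}
with $C=1+2\sum_m\varrho_m$, or $C=1$ under transition sampling.

\step{Decomposition.}
Fix a fold $I$. Write $\hat\mu=\hat w_I\eta$, $\hat\delta=\delta_{\hat q_I}$, and
$\hat f=\hat\mu\hat\delta-\phi$. By \eqref{eq:value} and then
$\E[\delta\mid x]=0$,
\begin{equation}\label{eq:decomp}
\psi(\,\cdot\,;\hat w_I,\hat q_I)-\rho
=\hat\mu\hat\delta-P[\mu\hat\delta]
=\phi+(\hat f-P\hat f)+P[(\hat\mu-\mu)(\hat\delta-\delta)].
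\end{equation}
By (2a) and Jensen's inequality,
\[
P[(v_{\hat q_I}-v)^2(s')]\leq C_{S'}P[\eta(\hat q_I-q)^2]
\leq C_{S'}C_\eta(\kappa_n^q)^2.
\]
So $\|\hat\delta-\delta\|_2=O(\kappa_n^q)$, while
$\|\hat\mu-\mu\|_2\leq C_\eta\kappa_n^w$. The last term of \eqref{eq:decomp} is
therefore $o_p(n^{-1/2})$, by Cauchy--Schwarz and (2d). By (2a)--(2c), we also have
\[
\|\hat f\|_2\leq M\|\hat\mu-\mu\|_2+C_wC_\eta\|\hat\delta-\delta\|_2=o_p(1).
\]
Summing \eqref{eq:decomp} over the sample, we see that the expansion in
\eqref{eq:clt} follows once $\bG_I\hat f=o_p(1)$ for each fold.

\step{The term $\bG_I\hat f$ is $o_p(1)$.}
Fix $\tau>0$ and let $A=\{|\bG_I\hat f|>\tau\}$. Suppose first that the fold is
independent of its training data. Conditioning on the training data and applying
Chebyshev's inequality with \eqref{eq:var} gives
\begin{equation}\label{eq:cheb}
\Pr(A)\leq\E\bigl[\min\{1,\,C\|\hat f\|_2^2/\tau^2\}\bigr]\to0.
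\end{equation}
This covers transition sampling and cross-trajectory-fitting.

For cross-time-fitting, choose $c$ in the quarter between $I$ and its training
quarter, and take $Q$ from Lemma~\ref{lem:restart}. Under $Q$ the two quarters are
independent and have their true laws, so the bound in \eqref{eq:cheb} applies to
$Q(A)$. Since $N$ is bounded, letting $T\to\infty$ and then $K\to\infty$ in
\eqref{eq:restart} gives $\Pr(A)\to0$.

\step{The normal limit.}
The variables $\xi_i=\phi(o_i)$ are bounded by $B=C_wC_\eta M$. They are martingale
differences, by the Markov property and $\E[\delta\mid x]=0$. Applying
\eqref{eq:var} to $\phi^2$ gives $n^{-1}\sum_i\xi_i^2\to\sigma^2:=P\phi^2$ in
probability. For real $u$, put
\[
S_n=n^{-1/2}\sum_{i=1}^n\xi_i,\qquad
\Pi_n=\prod_{i=1}^n\bigl(1+\mathrm iu\xi_i/\sqrt n\bigr).
\]
Then $\E[\Pi_n]=1$ and $|\Pi_n|\leq e^{u^2B^2/2}$. Since
$\log(1+\mathrm iz)=\mathrm iz+z^2/2+O(|z|^3)$ for small real $z$, we have
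$\Pi_n=e^{u^2\sigma^2/2}e^{\mathrm iuS_n}+o_p(1)$. Bounded convergence gives
$\E[e^{\mathrm iuS_n}]\to e^{-u^2\sigma^2/2}$. By Theorem~\ref{thm:eb},
$\sigma^2=\EB(\cm_3)$, which proves \eqref{eq:clt}.

Finally, $\mu$ is bounded, so the proof of Theorem~\ref{thm:eb} shows that $\phi$
is the EIF for the class of all paths differentiable in quadratic mean. Regularity
and efficiency under transition sampling follow from the expansion in
\eqref{eq:clt}, as recalled in Appendix~\ref{app:background}.
\end{proof}

\section{Additional Results on the Conditions}\label{app:examples}

The proofs of the three theorems do not depend on this appendix.

\begin{proof}[Proof of Remark~\ref{rem:qmd}]
Only the passage to the limit in \eqref{eq:deriv} used \eqref{eq:dom}. Let
$u=\sqrt{p_\eps}-\sqrt p$ and $\Delta=\|u\|_{L^2(\lambda)}=O(|\eps|)$. Multiplying
\eqref{eq:res} by $b_\eps$ and integrating gives
\[
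\|b_\eps\|_2^2=\int b_\eps\delta_\eps(2u\sqrt p+u^2)\dd\lambda
\leq2M\Delta\|b_\eps\|_2+M^2\Delta^2.
\]
Thus $\|b_\eps\|_2\leq3M\Delta$, and $b_\eps/\eps$ is bounded in $L^2(P)$. The limit
in \eqref{eq:deriv} holds for the bounded weight $\mu\mathbf 1\{\mu\leq m\}$. By
Cauchy--Schwarz, the rest of the weight contributes
$O(\|\mu\mathbf 1\{\mu>m\}\|_2)$ to either side, uniformly in small $\eps$. Let
$m\to\infty$.
\end{proof}

In each example below, $\gamma=0$, $R_{\max}=1$, $\mathcal S=\{1,2,\dots\}$, and the
base measures are counting measures. In the first two, $s'$ is drawn independently
from $p_b$.

\begin{example}[Submodels need a restriction when $\mu$ is unbounded]
\label{ex:paths}
Take one action, $p_b(s)=7\cdot8^{-s}$, $p_e^{(0)}(s)=2^{-s}$, and Bernoulli rewards
with mean $4^{-s}$. Then $P\phi^2\leq\sum_s2^{-s}/7<\infty$. For
$2^{-k-1}<|\eps|\leq2^{-k}$, define $P_\eps$ by changing the mean reward in state
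$k$ to $1/2$. Then
$\int(\sqrt{p_\eps}-\sqrt p)^2\dd\lambda\leq2p_b(k)=O(|\eps|^3)$, so the path is
differentiable in quadratic mean with score zero. Yet
$\rho_\eps-\rho=2^{-k}(1/2-4^{-k})\geq|\eps|/4$.
\end{example}

\begin{example}[The bound on $\eta$ cannot be dropped]\label{ex:eta}
Take two actions, $p_b(s)=p_e^{(0)}(s)=2^{-s}$, $\pi_e(1\mid s)=1$,
$\pi_b(1\mid s)=1/(s+1)$, and $r=0$. Then $w=1$, while $q$, $\rho$, and $\phi$ all
vanish. With $k=\lfloor\frac12\log_2n\rfloor$, use $\hat w=\mathbf 1\{s\neq k\}$ and
$\hat q=\mathbf 1\{s=k,\,a=1\}$ in every fold. Both errors tend to zero, and their
product is $2^{-k}/\sqrt{k+1}=o(n^{-1/2})$. Every condition of
Theorem~\ref{thm:iid} holds except the bound on $\eta$, but
$\sqrt n(\drl-\rho)=\sqrt n\,2^{-k}\geq1$.
\end{example}

\begin{example}[Cross-time-fitting can fail when $N$ grows quickly]\label{ex:N}
Take one action, $r=0$, and $p_b(s)=p_e^{(0)}(s)\propto s^{-8/7}$. At each step the
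state is kept with probability $1/2$ and is otherwise redrawn from $p_b$, so
$\varphi_m\leq2^{1-m}$. Let $N=2^{8T}$ and $\hat w_I=w=1$. Let $\hat q_I$ be the
indicator of the states $s_t$ that occur at training times and have mass at most
$n^{-2}$. Then $\|\hat q_I-q\|_2^2=P\hat q_I\leq1/n$, so (2a)--(2d) hold.

The states of mass at most $n^{-2}$ have total mass of order $n^{-1/4}$, and
$2^{-T}\geq n^{-1/8}$. A trajectory therefore starts in such a state and never
leaves it with probability at least $2c_0n^{-3/8}$, for some $c_0>0$. The number of
these trajectories is binomial with a diverging mean, so their proportion exceeds
$c_0n^{-3/8}$ with probability tending to one. All their transitions have
$\hat q_I=1$. Since $\psi=P\hat q_I-\hat q_I$, on this event
$\drl\leq1/n-c_0n^{-3/8}$. Hence $\sqrt n(\drl-\rho)\to-\infty$ in probability.
\end{example}

\end{document}
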